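\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[ruled,vlined,algo2e]{algorithm2e}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\NN}{\mathrm{NN}}
\SetKwInput{KwIn}{Input}
\SetKwInput{KwOut}{Output}

\title{The Power and Limits of Gaussian Moment Matching\\ for Private Synthetic Data}
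\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study private synthetic data built from Gaussian releases of empirical moments, where each moment map may depend on all earlier releases. This class contains one-shot moment matching, Private Evolution, and full-batch private gradient descent on any generative model. For every finite query class on a finite domain, we determine its optimal error up to logarithmic factors. The answer is given by the moment comparison inequality of Ding, He, and Zhu \cite{dhz}. One round succeeds exactly when a single moment map satisfies the inequality for all pairs of distributions. Adaptive rounds succeed exactly when it holds with a map that may depend on one member of the pair. For the integral probability metric of norm-bounded ReLU networks in dimension $d\ge3$, the error exponent is $2/(d-1)$ with one round and $4/(d+1)$ with two, and further rounds do not improve it. The exponent of unrestricted private mechanisms exceeds $1/2$, so Gaussian moment matching has a curse of dimensionality that privacy itself does not impose. The lower bounds allow unlimited reuse of the records. They rest on the log-concavity of an enlarged likelihood.
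\end{abstract}
\noindent\textbf{Keywords:} differential privacy, synthetic data, Gaussian mechanism, adaptivity, integral probability metrics, log-concave polynomials

\section{Introduction}

Differential privacy (DP) limits what a published statistic can reveal about any one record \cite{dworkroth}. A private synthetic dataset extends this protection to every analysis that is later run on it.

Many generators of such data touch the database in only one way. They average a bounded vector-valued function over the records and add Gaussian noise. The function may be a kernel feature map, a histogram indicator, or a clipped gradient, and it may be chosen in light of earlier releases. This paper determines what can be achieved by this operation.

\subsection{Private synthetic data and noisy moments}

Let $X=(x_1,\ldots,x_n)\in\Omega^n$ be a database with empirical measure $p_X\coloneqq n^{-1}\sum_i\delta_{x_i}$. We write $\mu f\coloneqq\int f\,d\mu$ for scalar or vector-valued $f$. Accuracy for a query class $\cF$ is measured by the integral probability metric (IPM)
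\[
 d_\cF(p,q)\coloneqq\sup_{f\in\cF}|(p-q)f|.
\]
Ding, He, and Zhu \cite{dhz} introduced generalized moment matching. It starts from a moment map $\phi$ with a comparison inequality, which in the Euclidean norm reads
\begin{equation}\label{eq:comparison}
 d_\cF(p,q)\le e_{\mathrm{tail}}+C\,\|(p-q)\phi\|_2 .
\end{equation}
It then estimates $p_X\phi$ privately and fits a probability measure to the estimate.

\paragraph{One Gaussian release.}
A single release underlies kernel-mean methods \cite{merf} and Chebyshev moment matching \cite{musco,dhzsmooth}. It attains the private minimax rate, up to logarithms, for Mat\'ern maximum mean discrepancy (MMD) and sliced Wasserstein distance \cite{dhz}. It is also nearly optimal for the mean squared error of every finite workload \cite{ntz,nikolov}. For maximum error, approximate factorization norms govern noninteractive local privacy, and central privacy for sufficiently large databases \cite{enu}.

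\paragraph{Adaptive Gaussian releases.}
Private gradient methods \cite{abadi} choose the next moment map by updating a model. Private Evolution \cite{pe} chooses the next histogram by updating a synthetic population. Both return to the same records many times.

\paragraph{Private selection.}
Other methods privately search for a query that is answered badly \cite{pmw,aim,prem,fitzsimons}. This step is not a noisy average. For the ReLU IPM, the optimal estimator of \cite{dhz} combines two Gaussian releases with two calls to the selection-based mechanism PREM \cite{prem}. It is the only specification in that paper that is not a single Gaussian release.

\paragraph{Lower bounds for restricted access.}
Statistical query theory treats approximate \emph{population} averages, and characterizes their power up to factors polynomial in the inverse tolerance \cite{feldman}. Lower bounds for pan-privacy and one-round shuffling treat protocols that process each record once \cite{cheuullman}. A private Gaussian release has noise of order $1/n$, far below the sampling error $n^{-1/2}$, so generalization bounds for adaptive analysis \cite{adaptive} do not let us replace its empirical averages by population averages. Indeed, gradient descent with precision finer than $1/n$ can simulate any sample-based learner, while its simulation by statistical queries requires precision coarser than $n^{-1/2}$ \cite{abbe}. Private releases fall between these regimes. We therefore ask:
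\emph{For which query classes do noisy moments produce accurate synthetic data, and how much does adaptivity help?}

\subsection{Gaussian moment matching and main results}

\begin{definition}[Gaussian moment estimator]\label{def:estimator}
An $r$-round Gaussian moment estimator with precision $N>0$ first draws a data-independent seed. In round $t=1,\ldots,r$, it chooses a map $\phi_t:\Omega\to\R^D$ from the seed and $Z_1,\ldots,Z_{t-1}$, and observes
\[
 Z_t=p_X\phi_t+\xi_t/N,
\]
where the $\xi_t\sim\mathcal N(0,I_D)$ are independent. For every history, the maps must satisfy
\begin{equation}\label{eq:budget}
 \sum_{t=1}^r\|\phi_t(x)-\phi_t(y)\|_2^2\le1\qquad(x,y\in\Omega).
\end{equation}
The transcript consists of the seed and $Z_1,\ldots,Z_r$. The output $\widehat q\in\cP(\Omega)$ is any function of the transcript. The dimension $D$ is arbitrary.
\end{definition}

Every such estimator is $(\eps,\delta)$-DP when $0<\eps\le1$ and $N$ equals the effective sample size
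\[
 N_{\eps,\delta}\coloneqq\frac{n\eps}{\sqrt{2\log(1.25/\delta)}}
\]
(Lemma~\ref{lem:privacy}). Our standing assumption $N\le n/3$ holds for this choice whenever $\delta\le1/100$. For example, $r$ steps of full-batch private gradient descent take $\phi_t$ to be the per-record gradient at the current parameters, clipped to unit norm and divided by $2\sqrt r$. The architecture, loss, and update rule are unrestricted.

Define the optimal errors
\[
 \cR^{(r)}_\cF(n,N)\coloneqq\inf\sup_{X\in\Omega^n}\E\,d_\cF(p_X,\widehat q),
 \qquad
 \cR^{(\infty)}_\cF(n,N)\coloneqq\inf_{r\ge1}\cR^{(r)}_\cF(n,N),
\]
where the first infimum is over $r$-round estimators. We compare them with
\begin{equation}\label{eq:moduli}
 \cE^{(1)}_\cF(N)\coloneqq\inf_\phi\sup_q\sup_p\frac{d_\cF(p,q)}{1+N\|(p-q)\phi\|_2},
 \qquad
 \cE^{(\infty)}_\cF(N)\coloneqq\sup_q\inf_\phi\sup_p\frac{d_\cF(p,q)}{1+N\|(p-q)\phi\|_2}.
\end{equation}
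Here $p,q$ are probability measures, and $\phi$ ranges over Euclidean moment maps whose image has diameter at most one. The ratio is at most $a$ precisely when \eqref{eq:comparison} holds with $e_{\mathrm{tail}}=a$ and $C=aN$. The two quantities differ only in whether $\phi$ may depend on $q$, which we call the \emph{anchor}.

\begin{theorem}[Optimal error of Gaussian moment matching]\label{thm:main}
Let $\Omega$ be finite, let $\cF$ consist of $k$ real functions on $\Omega$, and let $1\le N\le n/3$. With absolute constants $c,C>0$,
\begin{align}
 c\,\cE^{(1)}_\cF(N)&\le\cR^{(1)}_\cF(n,N)\le C\sqrt{\log(2k)}\;\cE^{(1)}_\cF(N),\label{eq:main-one}\\
 c\,\cE^{(\infty)}_\cF(N)&\le\cR^{(\infty)}_\cF(n,N)\le C\log^3(2k|\Omega|N)\;\cE^{(\infty)}_\cF(N).\label{eq:main-many}
\end{align}
The lower bounds also hold for infinite bounded classes $\cF$.
\end{theorem}

Thus a moment comparison is necessary for every method in the class, however its output is computed. Adaptivity amounts to exchanging an infimum and a supremum. The theorem holds at every accuracy, including errors below $n^{-1/2}$.

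The lower bounds come from the following statement. Near any fixed distribution, an adaptive estimator distinguishes no better than the MMD of one bounded kernel.

\begin{theorem}[One kernel controls all rounds]\label{thm:kernel}
Fix a Gaussian moment estimator with precision $N<n$ on a finite domain, with any number of rounds. Let $P_p$ be the law of its transcript when the $n$ records are drawn once, independently, from $p$. For every $q\in\cP(\Omega)$ there is a map $\chi_q:\Omega\to\R^{|\Omega|}$ with $\|\chi_q(x)\|_2\le1$ such that
\begin{equation}\label{eq:kernel}
 \TV(P_p,P_q)\le\frac e2\cdot\frac{N}{\sqrt{1-N^2/n^2}}\,\|(p-q)\chi_q\|_2
 \qquad\text{for all }p\in\cP(\Omega).
\end{equation}
For a one-round estimator, $\chi_q$ can be chosen independently of $q$.
\end{theorem}

The difficulty is that each release makes the records dependent under the posterior, and later rounds can exploit this dependence. We give the estimator additional noisy moments, built from tensor powers of its own features. They change the posterior pair interaction from $e^{-K}$ to $1-K$, where $K$ is the accumulated feature kernel. The matrix $1-K$ has only one positive eigenvalue, which makes the likelihood log-concave in $p$. The likelihood ratio is then bounded through its derivative at $q$, and a stopping argument gives \eqref{eq:kernel}. The log-concavity criterion comes from the theory of Lorentzian polynomials \cite{alov,brandenhuh} and Oppenheim's descent argument \cite{oppenheim}. The same positivity condition on a pair interaction appears in \cite{kko}.

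For the adaptive upper bound, fix $a>\cE^{(\infty)}_\cF(N)$ and subtract constants so that all queries vanish at a fixed point $x_0$. Lemma~\ref{lem:envelope} gives, for each anchor $q$, upper envelopes $u_f=\langle W_f,\Psi\rangle$ of the queries $f\in\pm\cF\coloneqq\cF\cup(-\cF)$ with
\begin{equation}\label{eq:envelope}
 u_f\ge f,\qquad q(u_f-f)\le a,\qquad \|\Psi(x)\|_2^2\le2,\qquad
 \max\{\|W_f\|_2,\|u_f\|_\infty\}\le4aN.
\end{equation}
Algorithm~\ref{alg:adaptive} lowers the weights of records until a measure dominated by $2q$ explains the envelope averages of what remains. The removed weight passes to the next phase, with a new anchor.

\begin{algorithm2e}[ht]
\caption{Adaptive Gaussian moment matching}\label{alg:adaptive}
\small
\KwIn{Database $X$; public parameters $a,N$ and tolerance $\eta$ from \eqref{eq:eta}.}
Set $w\equiv1$ on $\Omega$. Repeat Steps 1--4 for $I\coloneqq\lceil\log_2(2|\Omega|N)\rceil$ phases, stopping early if $w\equiv0$.

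1. Set $q\coloneqq w/\sum_xw(x)$, choose envelopes satisfying \eqref{eq:envelope}, and set $t=0$, $g_0\equiv1$.

2. Obtain estimates $y_{t,f}$ of $p_X(wg_tu_f)$, $f\in\pm\cF$, from the Gaussian releases in Appendix~\ref{app:upper}.

3. If a measure $0\le\lambda\le2q$ satisfies $\lambda u_f\ge y_{t,f}-2\eta$ for all $f$, go to Step 4. Otherwise, find probability weights $\pi_f$ such that $v\coloneqq\sum_f\pi_fu_f$ satisfies
\[
 2\,qv_+<\textstyle\sum_f\pi_fy_{t,f}-2\eta.
\]
Set $g_{t+1}\coloneqq g_t\,(1-v_+/(4aN))$ and increase $t$. If $t>4N$, abort with output $\delta_{x_0}$; else return to Step 2.

4. Record $\lambda$ and replace $w$ by $w(1-g_t)$.

\KwOut{A probability measure $\widehat q$ minimizing $\max_{f\in\cF}|(\widehat q-\overline\lambda)f|$, where $\overline\lambda$ is the sum of the recorded measures.}
\end{algorithm2e}

The reweighting is related to filtering in robust estimation \cite{filter} and to dense model theorems \cite{dense}. Its many steps cost only logarithmic factors because each record loses total weight at most one per phase. We exploit this through binary-tree aggregation \cite{dnpr,css} and privacy accounting for individual records \cite{feldmanzrnic}. The upper bound in \eqref{eq:main-one} is the approximate factorization mechanism of \cite{enu}, and $\cE^{(1)}_\cF$ is a modulus of continuity in the sense of \cite{donoho}. Our contributions to Theorem~\ref{thm:main} are the two lower bounds and the adaptive upper bound.

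\paragraph{Computational cost.}
The lower bounds allow unlimited computation. Algorithm~\ref{alg:adaptive} solves at most $I$ semidefinite feasibility problems \eqref{eq:envelope} and $O(NI)$ linear programs, each of size polynomial in $k$ and $|\Omega|$.

\paragraph{Utility rates.}
Table~\ref{tab:rates} gives the consequences for the ReLU IPM on $[-1,1]^d$. The three exponents agree at $d=3$ and are distinct for every $d\ge4$. For fixed privacy parameters, error $\alpha$ requires order $\alpha^{-(d+1)/4}$ records from any Gaussian moment estimator, while fewer than $\alpha^{-2}$ suffice for a general private mechanism as $\alpha\to0$. In particular, the PREM calls in \cite{dhz} cannot be replaced by any number of Gaussian moment releases.

\begin{table}[ht]
\centering
\caption{Optimal ReLU IPM error for fixed $d\ge3$ and $N=N_{\eps,\delta}$, up to logarithmic factors.}\label{tab:rates}
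\small
\begin{tabular}{@{}lll@{}}
\toprule
Access to the database & Rate & Reference\\
\midrule
One Gaussian round & $N^{-2/(d-1)}$ & Theorem~\ref{thm:relu}\\
Two or more Gaussian rounds & $N^{-4/(d+1)}$ & Theorem~\ref{thm:relu}\\
Any $(\eps,\delta)$-DP mechanism & $N^{-(d+3)/(2d)}$ & \cite[Theorem~3.7]{dhz}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Mechanisms outside the framework.}
Definition~\ref{def:estimator} applies the same map to every record. It does not cover minibatch training with privacy amplification by secret subsampling, and we leave open whether the lower bounds extend to that case. It also excludes Gaussian noise added to nonlinear statistics, which can implement private selection \cite{leeman}.

\section{Setup and notation}

The domain $\Omega$ is a finite set, except in Section~\ref{sec:relu} and Appendix~\ref{app:relu}, where it is $[-1,1]^d$. All maps are measurable, and all choices are made by fixed measurable rules.

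\begin{definition}[Differential privacy]
A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if
$\Prob(\mathcal M(X)\in B)\le e^\eps\Prob(\mathcal M(X')\in B)+\delta$
for all events $B$ and all $X,X'\in\Omega^n$ that differ in one record.
\end{definition}

The next fact is known \cite{smiththakurta}. We include its short proof.

\begin{lemma}[Privacy]\label{lem:privacy}
For $0<\eps\le1$ and $0<\delta<1$, every Gaussian moment estimator with precision $N=N_{\eps,\delta}$ is $(\eps,\delta)$-DP.
\end{lemma}

\begin{proof}
Replacing $x$ by $y$ shifts $NZ_t$ by a vector $m_t$ that is determined by the past, and \eqref{eq:budget} gives $\sum_t\|m_t\|^2\le\rho\coloneqq N^2/n^2$. For this pair of databases, append one Gaussian observation whose shift makes the sum exactly $\rho$. The log-likelihood ratio is then $\sum_t\langle m_t,\xi_t\rangle+\rho/2$. The exponential martingale identity gives $\E\exp(s\sum_t\langle m_t,\xi_t\rangle)=e^{s^2\rho/2}$ for all $s$. Hence the privacy loss has the same law as for one Gaussian release with sensitivity $1/n$ and standard deviation $1/N$, and \cite[Theorem~3.22]{dworkroth} applies.
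\end{proof}

\paragraph{Notation.}
Unmarked vector norms are Euclidean, $t_+\coloneqq\max\{t,0\}$, and $\TV(P,Q)\coloneqq\sup_B|P(B)-Q(B)|$. A kernel on a finite domain is identified with its matrix. The symbol $\circ$ denotes the entrywise product of matrices, which preserves positive semidefiniteness. A family of vectors indexed by $\Omega$ in a Hilbert space is identified with the columns of the square root of its Gram matrix. Constants $c,C$ are absolute, and $c_d,C_d$ depend only on $d$.

\paragraph{Synthetic records.}
We state results for probability-measure outputs. Choosing $Y\in\Omega^n$ to minimize $d_\cF(p_Y,\widehat q)$ gives $n$ equally weighted records and at most doubles the error, because $X$ is a candidate.

\section{Specifications and minimax rates}

We evaluate the optimal errors for two query classes. Adaptivity is useless for the first and changes the exponent for the second.

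\subsection{Parities and marginals}

\begin{corollary}[Parity queries]\label{cor:parity}
Let $\cF$ consist of $k$ distinct nonconstant parities on $\{-1,1\}^d$. For $1\le N\le n/3$,
\[
 c\min\{1,\sqrt k/N\}\le\cR^{(\infty)}_\cF(n,N)\le\cR^{(1)}_\cF(n,N)\le C\sqrt{k\log(2k)}/N.
\]
\end{corollary}

\begin{proof}
Let $q$ be uniform and $p_f\coloneqq(1+f)q$, so that $d_\cF(p_f,q)=1$. For $\phi$ of diameter at most one, Bessel's inequality gives $\sum_f\|(p_f-q)\phi\|^2\le1$. Thus $\cE^{(\infty)}_\cF(N)\ge(1+N/\sqrt k)^{-1}$, and Theorem~\ref{thm:main} applies. For the upper bound, release the moments $(f)_{f\in\cF}/(2\sqrt k)$ and fit in the maximum norm.
\end{proof}

A parity of order $j$ is a signed sum of the $2^j$ cells of a marginal table. For fixed $j$, small constant error on all $j$-way marginals therefore requires $N$ of order $d^{j/2}$, however the moments are chosen. Private multiplicative weights needs only $\widetilde O(\sqrt d)$ records for fixed privacy parameters \cite{pmw}.

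\subsection{ReLU IPMs}\label{sec:relu}

On $\Omega=[-1,1]^d$, the class considered in \cite{dhz} is
\[
 \cF_\NN\coloneqq\Bigl\{\sum_{j=1}^m\alpha_j(w_j^\top x+b_j)_+:\ m\ge1,\ \sum_j|\alpha_j|\le1,\ \|w_j\|_1+|b_j|\le1\Bigr\}.
\]
We abbreviate its IPM and optimal errors by $d_\NN$ and $\cR^{(r)}_\NN$.

\begin{theorem}[ReLU rates for every number of rounds]\label{thm:relu}
Fix $d\ge3$. For $1\le N\le n/3$ and every $2\le r\le\infty$,
\begin{align}
 c_dN^{-\frac2{d-1}}&\le\cR^{(1)}_\NN(n,N)\le C_dN^{-\frac2{d-1}}\log^{3/2}(eN),\label{eq:relu-one}\\
 c_dN^{-\frac4{d+1}}&\le\cR^{(r)}_\NN(n,N)\le C_dN^{-\frac4{d+1}}\log^{3/2}(eN).\label{eq:relu-many}
\end{align}
\end{theorem}

Both lower bounds hide an oscillation in a thin slab with a random direction, in the spirit of the hidden-direction constructions of \cite{dks}. Against one round, all the data can lie in the slab. Against adaptive rounds, the slab must blend into a fixed anchor, so it carries mass proportional to its thickness.

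The two-round estimator first releases an ordinary histogram. The histogram shows where, and in which parameter directions, the average output of a neuron can bend. The second round measures neurons on grids refined in those directions.

\appendix

\paragraph{Organization of the appendices.}
Appendix~\ref{app:kernel} proves Theorem~\ref{thm:kernel}. Appendices~\ref{app:lower} and~\ref{app:upper} prove the lower and upper bounds in Theorem~\ref{thm:main}. Appendix~\ref{app:relu} proves Theorem~\ref{thm:relu}. The only non-textbook result used without proof is Lemma~\ref{lem:factorization}, which enters the ReLU upper bounds.

\section{Log-concave likelihoods}\label{app:kernel}

\subsection{Pair interactions with one positive eigenvalue}

The following lemma is a special case of the log-concavity criterion in \cite{alov,brandenhuh}. We give a direct proof by the method of \cite{oppenheim}.

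\begin{lemma}[Log-concavity]\label{lem:logconcave}
Let $A$ be a symmetric matrix indexed by $\Omega$, with positive entries and only one positive eigenvalue. For every $n\ge1$, the polynomial
\[
 Q(z)\coloneqq\sum_{x_1,\ldots,x_n\in\Omega}\ \prod_iz(x_i)\prod_{i<j}A(x_i,x_j)
\]
is log-concave on $[0,\infty)^\Omega\setminus\{0\}$.
\end{lemma}

\begin{proof}
The case $n=1$ is immediate. By continuity, it suffices to work at strictly positive $z$. Let $(U_1,\ldots,U_n)$ have probabilities proportional to the summands of $Q(z)$. This law is exchangeable. We show by induction on $n\ge2$ that, for every $z>0$ and $g:\Omega\to\R$,
\begin{equation}\label{eq:negative}
 \E\,g(U_1)g(U_2)\le(\E\,g(U_1))^2.
\end{equation}
It suffices to treat functions with $\E g(U_1)=0$.

For $n=2$, the form $(g,g')\mapsto\E g(U_1)g'(U_2)$ is congruent to a positive multiple of $A$. It is positive at the constant function $1$, and a centered $g$ is orthogonal to $1$ for this form. Since there is only one positive eigenvalue, the form is nonpositive at $g$.

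For $n\ge3$, put $(Tg)(x)\coloneqq\E[g(U_2)\mid U_1=x]$. This Markov operator is self-adjoint on $L^2$ of the law of $U_1$. Given $U_3=x$, the other $n-1$ variables have a law of the same form, with weights $z(\cdot)A(\cdot,x)$. The induction hypothesis gives
\[
 \E[g(U_1)g(U_2)\mid U_3]\le(Tg)(U_3)^2 .
\]
Taking expectations shows that every eigenvalue $\lambda$ of $T$ satisfies $\lambda\le\lambda^2$. All transition probabilities are positive, so the eigenvalues on centered functions are smaller than one. They are therefore nonpositive, which proves \eqref{eq:negative}.

Finally, $Q(z(1+sg))/Q(z)=\E\prod_i(1+sg(U_i))$. The second derivative of its logarithm at $s=0$ is
\[
 n(n-1)\,\E g(U_1)g(U_2)-n^2(\E g(U_1))^2\le0.
\]
Every direction at $z$ has the form $zg$, so $\log Q$ is concave.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}

Put $\rho\coloneqq N^2/n^2<1$ and fix $x_0\in\Omega$. Subtracting the known vector $\phi_t(x_0)$ from each release, we may assume $\phi_t(x_0)=0$.

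\paragraph{Step 1: Additional moments.}
Let $k_t(x,y)\coloneqq\rho\langle\phi_t(x),\phi_t(y)\rangle$. For real $s\in[t-1,t]$, define
\[
 K_s\coloneqq k_1+\cdots+k_{t-1}+(s-t+1)k_t,\qquad
 J_s(x,y)\coloneqq-\log(1-K_s(x,y)).
\]
The matrix $K_s$ is positive semidefinite, and \eqref{eq:budget} bounds its entries by $\rho$ in absolute value. Within round $t$,
\[
 \frac{dJ_s}{ds}=k_t+H_s,\qquad H_s\coloneqq k_t\circ\sum_{m\ge1}K_s^{\circ m}\succeq0 .
\]
Let $\psi_s(x)$ be the concatenation of $\sqrt\rho\,\phi_t(x)$ and column $x$ of $H_s^{1/2}$. Then $\psi_s(x_0)=0$ and
\[
 \int_0^s\langle\psi_u(x),\psi_u(y)\rangle\,du=J_s(x,y).
\]
Consider the experiment that reveals the seed and the path
\[
 dY_s=\sum_{i=1}^n\psi_s(x_i)\,ds+dB_s,\qquad0\le s\le r,
\]
where $B$ is a standard Brownian motion. The increment of the first block of $Y$ over $[t-1,t]$ plays the role of $NZ_t$ and is used to choose the later maps. The experiment is thus defined round by round. Within a round, $\psi_s$ is a bounded deterministic function of $s$ given the past.

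The original transcript is a function of this enlarged one. It therefore suffices to prove \eqref{eq:kernel} for the enlarged laws, which we again denote by $P_p$.

\paragraph{Step 2: The likelihood is log-concave.}
Take as reference the law for the database $(x_0,\ldots,x_0)$, under which $Y$ is a Brownian motion. By Girsanov's formula, the density up to time $s$ for the database $(x_1,\ldots,x_n)$ is
\[
 \exp\Bigl(\sum_i\int_0^s\langle\psi_u(x_i),dY_u\rangle-\frac12\sum_{i,j}J_s(x_i,x_j)\Bigr)
 =\prod_iw_s(x_i)\prod_{i<j}\bigl(1-K_s(x_i,x_j)\bigr),
\]
where
\[
 w_s(x)\coloneqq\exp\Bigl(\int_0^s\langle\psi_u(x),dY_u\rangle-\tfrac12J_s(x,x)\Bigr).
\]
Both $w_s$ and $K_s$ are functions of the enlarged transcript alone. The matrix with entries $1-K_s(x,y)$ has positive entries. It is a rank-one matrix minus a positive semidefinite one, so it has only one positive eigenvalue. The density of $P_p$ up to time $s$ is thus $\Lambda_s(p)=Q(pw_s)$, with $Q$ as in Lemma~\ref{lem:logconcave}. It is log-concave in $p$.

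Let $P^x$ be the law of the transcript when the first record is $x$ and the others are independent samples from $q$. Let $\Lambda^x_s$ be its density up to time $s$. The tangent inequality for $\log\Lambda_s$ at $q$ gives
\begin{equation}\label{eq:tangent}
 L_s\coloneqq\frac{\Lambda_s(p)}{\Lambda_s(q)}\le e^{S_s},
 \qquad
 S_s\coloneqq n\sum_x(p-q)(x)\frac{\Lambda^x_s}{\Lambda_s(q)}.
\end{equation}
Under $P_q$, both $L$ and $S$ are continuous martingales, since they are linear combinations of likelihood ratios. Also $S_0=0$.

\paragraph{Step 3: Stopping.}
Let $\tau$ be the first time at which $S$ equals one, with $\tau=r$ if there is no such time. Put $E\coloneqq\{S_\tau=1\}$. By \eqref{eq:tangent} and optional stopping,
\[
 \E_q[L_r\mathbf1_E]=\E_q[L_\tau\mathbf1_E]\le e\,P_q(E).
\]
Outside $E$, continuity gives $\tau=r$ and $S_r<1$. There \eqref{eq:tangent} gives $(L_r-1)_+\le e\,(S_\tau)_+$. Since $S_+$ is a submartingale and $\E_qS_r=0$,
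\begin{equation}\label{eq:score}
 \TV(P_p,P_q)=\E_q(L_r-1)_+\le e\,\E_q(S_\tau)_+\le e\,\E_q(S_r)_+=\frac e2\,\E_q|S_r|.
\end{equation}

\paragraph{Step 4: The kernel.}
The quantity $\E_q|S_r|$ is $n$ times the total variation norm of the signed measure $\sum_x(p-q)(x)P^x$. This norm can only increase if we also reveal the records $x_2,\ldots,x_n$. The joint law with first record $x$ has density
\[
 \ell(x)\coloneqq\exp\Bigl(\int_0^r\langle\psi_s(x),dB_s\rangle-\tfrac12J_r(x,x)\Bigr)
\]
with respect to the joint law with first record $x_0$, where $B$ is the noise under the latter law. Write $\E^{x_0}$ for expectation under that law. Then
\begin{equation}\label{eq:one-record}
 \E_q|S_r|\le n\,\E^{x_0}\Bigl|\sum_x(p-q)(x)(\ell(x)-1)\Bigr|.
\end{equation}
The variable $\ell(x)^2e^{-J_r(x,x)}$ is the terminal value of an exponential martingale, and $e^{J_r(x,x)}\le1/(1-\rho)$. Hence $\E^{x_0}(\ell(x)-1)^2\le\rho/(1-\rho)$. Define
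\[
 \chi_q(x)\coloneqq\sqrt{(1-\rho)/\rho}\;(\ell(x)-1),
\]
a vector of norm at most one in $L^2$. Cauchy--Schwarz in \eqref{eq:one-record}, together with \eqref{eq:score} and $n\sqrt\rho=N$, proves \eqref{eq:kernel}.

If $r=1$, then $\psi$ depends only on the seed. In that case $\E^{x_0}\ell(x)\ell(y)$ is the average of $e^{J_1(x,y)}$ over the seed, so the Gram matrix of $\chi_q$ does not depend on $q$. \qed

\section{Necessity of moment comparison}\label{app:lower}

The next lemma implies both lower bounds in Theorem~\ref{thm:main}. It needs accuracy only for each query separately.

\begin{lemma}[Comparison from an estimator]\label{lem:necessity}
Let $\Omega$ be finite, $1\le N\le n/3$, and $a>0$. Suppose that the transcript of a Gaussian moment estimator with precision $N$ determines numbers $\widehat f$ with
\[
 \E|\widehat f-p_Xf|\le a\qquad(X\in\Omega^n,\ f\in\cF).
\]
Then for every $q\in\cP(\Omega)$ there is a map $\phi$ of diameter at most one such that
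\[
 d_\cF(p,q)\le Ca\bigl(1+N\|(p-q)\phi\|\bigr)\qquad\text{for all }p\in\cP(\Omega).
\]
For a one-round estimator, $\phi$ can be chosen independently of $q$.
\end{lemma}

Theorem~\ref{thm:kernel} concerns populations, while $a$ may be much smaller than the sampling error of $p_Xf$. We remove this error with a control variate obtained from the estimator itself.

\begin{proof}
Put $\rho\coloneqq N^2/n^2\le1/9$. Subtract constants so that $f(x_0)=0$ for all queries and $\phi_t(x_0)=0$ in all rounds.

\emph{Step 1: Size of the queries.}
Start from the database $(x_0,\ldots,x_0)$ and change $m=\lfloor n/N\rfloor\ge n/(2N)$ records to $x$. The relative entropy between the two transcripts is at most $m^2\rho/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected errors therefore sum to at least $m|f(x)|/(2n)$, which gives
\begin{equation}\label{eq:query-size}
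 \|f\|_\infty\le8Na.
\end{equation}

\emph{Step 2: Second moments.}
Run five independent copies of the estimator in parallel on the same database. Let $M_f$ be the median of their estimates, and put $e_f\coloneqq M_f-p_Xf$. For every database, Markov's inequality gives $\Prob(|e_f|>t)\le10(a/t)^3$. Integrating this tail yields
\[
 \E e_f^2\le3\cdot10^{2/3}a^2\le16a^2.
\]

\emph{Step 3: A control variate.}
Fix $q$. Let $\E^x$ denote expectation when the first record is $x$ and the others are independent samples from $q$. Let $\ell(x)$ be the likelihood ratio of the five transcripts for first record $x$ against $x_0$, given the other records. The exponential martingale calculation in Appendix~\ref{app:kernel}, now without additional moments, gives
\[
 \E^{x_0}(\ell(x)-1)^2\le e^{5\rho}-1\le9\rho .
\]
So $\chi'(x)\coloneqq(\ell(x)-1)/(3\sqrt\rho)$ has norm at most one in $L^2$. Under $\E^{x_0}$, the value $p_Xf$ is a function of the other records, and $\ell(x)-1$ has conditional mean zero given those records. Therefore
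\[
 u_f(x)\coloneqq n(\E^xM_f-\E^{x_0}M_f)=n\,\E^{x_0}[e_f(\ell(x)-1)]=\langle W_f,\chi'(x)\rangle
\]
for a vector $W_f$ with $\|W_f\|\le12Na$.

The residual $r_f\coloneqq f-u_f$ satisfies $r_f(x)=-n(\E^xe_f-\E^{x_0}e_f)$. When all records are drawn from $q$, the variables $\E[e_f\mid x_i]-\E e_f$ are mutually orthogonal projections of $e_f$. They have the same variance because the estimator is symmetric in the records. Bessel's inequality and \eqref{eq:query-size} give
\begin{equation}\label{eq:residual}
 \Var_q(r_f)/n\le16a^2,\qquad\|r_f\|_\infty/n\le20Na/n\le7a.
\end{equation}

\emph{Step 4: A test.}
Add the release $p_X(\chi'/2)+\xi/N$ to the first round. It provides an estimate $\widehat u_f$ of $p_Xu_f$ with standard deviation at most $24a$. After division by $\sqrt6$, the six parts form one Gaussian moment estimator with precision $\sqrt6N$. Since $6\rho\le2/3$, Theorem~\ref{thm:kernel} gives a map $\chi$ of norm at most one such that its transcript laws satisfy
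\begin{equation}\label{eq:six}
 \TV(P_p,P_q)\le6N\|(p-q)\chi\|\qquad\text{for all }p.
\end{equation}
Consider the statistic $T\coloneqq M_f-\widehat u_f-qr_f$ and the variable $V\coloneqq p_Xr_f-qr_f$. Under any law of the data, $\E(T-V)^2\le(28a)^2$. Under $q$, \eqref{eq:residual} then gives $\E T^2\le(32a)^2$.

Suppose that $|(p-q)r_f|=\beta\coloneqq2000a$, and draw the records from $p$. Then $V-\E V$ is a sum of independent centered terms bounded by $14a\le\beta$. With $s^2\coloneqq\Var V$,
\[
 \E V^2=\beta^2+s^2,\qquad
 \E V^4\le8(\beta^4+3s^4+\beta^2s^2)\le24(\E V^2)^2 .
\]
The Paley--Zygmund inequality gives $\Prob(|V|\ge\beta/2)\ge3/128$. Two applications of Chebyshev's inequality yield
\[
 P_p(|T|\ge\beta/4)-P_q(|T|\ge\beta/4)
 \ge\frac3{128}-\Bigl(\frac{112}{2000}\Bigr)^2-\Bigl(\frac{128}{2000}\Bigr)^2>\frac1{100}.
\]
By \eqref{eq:six}, it follows that $600N\|(p-q)\chi\|\ge1$.

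\emph{Step 5: The comparison.}
If $|(p-q)r_f|>\beta$, apply Step 4 to $q+\theta(p-q)$ with $\theta=\beta/|(p-q)r_f|$. This shows, for every $p$, that
\[
 |(p-q)r_f|\le\beta\bigl(1+600N\|(p-q)\chi\|\bigr).
\]
Also $|(p-q)u_f|\le12Na\|(p-q)\chi'\|$. Neither $\chi$ nor $\chi'$ depends on $f$. The lemma follows with $\phi\coloneqq(\chi,\chi')/\sqrt8$.

For a one-round estimator, the Gram matrix of $\chi'$ does not depend on $q$, as at the end of Appendix~\ref{app:kernel}. The six releases then form a single round that does not depend on $q$. By the last assertion of Theorem~\ref{thm:kernel}, neither does $\chi$.
\end{proof}

\section{Sufficiency of moment comparison}\label{app:upper}

We prove the upper bounds in Theorem~\ref{thm:main}. Given estimates of all query averages, fitting a probability measure in the maximum norm at most doubles their error, since $p_X$ is feasible.

\subsection{One round}

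Let $a>\cE^{(1)}_\cF(N)$, and choose $\phi$ for which the ratio in \eqref{eq:moduli} is always at most $a$. For each $f$,
\[
 \max_{p,q}\ \min_{\|c\|\le aN}(p-q)(f-\langle c,\phi\rangle)\le a.
\]
By the minimax theorem, there is $c_f$ with $\|c_f\|\le aN$ such that $f-\langle c_f,\phi\rangle$ has oscillation at most $a$. After adding a known constant, $\langle c_f,Z_1\rangle$ estimates $p_Xf$ with bias at most $a$ and Gaussian standard deviation at most $a$. The expected maximum error is at most $a(1+\sqrt{2\log(2k)})$. This proves the upper bound in \eqref{eq:main-one}.

\subsection{Adaptive rounds}

Fix $a>\cE^{(\infty)}_\cF(N)$ and assume $f(x_0)=0$ for all queries. The comparison for $q=\delta_{x_0}$ and $p=\delta_x$ gives $\|f\|_\infty\le2aN$.

\begin{lemma}[Envelopes]\label{lem:envelope}
For every $q\in\cP(\Omega)$, there are a map $\Psi$ and vectors $W_f$, $f\in\pm\cF$, that satisfy \eqref{eq:envelope}.
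\end{lemma}

\begin{proof}
Choose $\phi$ of diameter at most one for the anchor $q$. For $f\in\pm\cF$,
\[
 \max_p\ \min_{\|c\|\le aN}(p-q)(f-\langle c,\phi\rangle)\le a .
\]
The minimax theorem gives one vector $c_f$ that works for all $p$. Taking $p=\delta_x$ shows that
\[
 f(x)\le u_f(x)\coloneqq qf+a+\langle c_f,\phi(x)-q\phi\rangle,
\]
and clearly $q(u_f-f)=a$. Put $\Psi\coloneqq(1,\phi-q\phi)$ and $W_f\coloneqq(qf+a,c_f)$. The norm bounds follow from $\|\phi(x)-q\phi\|\le1$, $|qf+a|\le3aN$, and $\|c_f\|\le aN$.
\end{proof}

Step 3 of Algorithm~\ref{alg:adaptive} is well defined. If no suitable $\lambda$ exists, the minimax theorem gives probability weights $\pi$ with $\max_{0\le\lambda\le2q}\lambda v<\sum_f\pi_fy_{t,f}-2\eta$, and this maximum equals $2qv_+$. For every history, $0\le w\le1$ and $1=g_0\ge g_1\ge\cdots\ge0$.

\paragraph{The Gaussian releases.}
Put $b\coloneqq\lfloor\log_2(4N)\rfloor+2$ and $\kappa\coloneqq\sqrt{8bI}$. For $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$. In each phase, use the moment maps
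\[
 w\Psi/\kappa\quad\text{at step }0,\qquad
 (g_{t^-}-g_t)\,w\Psi/\kappa\quad\text{at step }t\ge1.
\]
The intervals $(t^-,t]$ of a given length are disjoint. Along them, the nonnegative differences $g_{t^-}(x)-g_t(x)$ sum to at most one, and so do their squares. There are at most $b-1$ lengths. For each $x$, the squared norms of all maps in all phases thus sum to at most $2bI/\kappa^2=1/4$. Hence \eqref{eq:budget} holds for every history.

Telescoping along $t,t^-,(t^-)^-,\ldots,0$ writes $wg_t\Psi/\kappa$ as a signed sum of at most $b$ of these maps. Let $y_{t,f}$ be the inner product of $\kappa W_f$ with the corresponding signed sum of releases. Draw all noise vectors of a phase at its start, after the $W_f$ are fixed. The error of $y_{t,f}$ is then a fixed linear function of these vectors, so it is Gaussian with standard deviation at most $4a\kappa\sqrt b$. There are at most $10kNI$ such errors in total. With
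\begin{equation}\label{eq:eta}
 \eta\coloneqq4a\kappa\sqrt{2b\log(20kN^2I)},
\end{equation}
all of them are at most $\eta$ in absolute value, except with probability $1/N$. We now work on this event.

\paragraph{Each phase halves the total weight.}
Fix a phase, and put $\nu_t\coloneqq wg_t\,p_X$ and $B\coloneqq4aN$. An update at step $t$ satisfies $\nu_tv_+\ge\nu_tv>2qv_++\eta$. Therefore
\[
 \nu_t(\Omega)-\nu_{t+1}(\Omega)=\frac{\nu_tv_+}B\ge2\,q(g_t-g_{t+1})+\frac\eta B .
\]
Since $\nu_0(\Omega)\le1$, summing over the first $t$ updates gives
\[
 2\,q(1-g_t)+t\eta/B\le1 .
\]
As $\eta\ge a$, we have $t\le4N$, so the algorithm does not abort. We also have $q(1-g_t)\le1/2$. Because $q$ is proportional to $w$, Step 4 reduces $\sum_xw(x)$ by at least half. After the last phase, $\max_xw(x)\le|\Omega|2^{-I}\le1/N$.

\paragraph{Accuracy.}
When a phase stops at step $t$, every $f\in\pm\cF$ satisfies
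\[
 \nu_tf\le\nu_tu_f\le\lambda u_f+3\eta\le\lambda f+2\,q(u_f-f)+3\eta\le\lambda f+2a+3\eta .
\]
The measure $p_X$ is the sum of these final measures $\nu_t$ over the phases and a remainder of mass at most $1/N$. The remainder contributes at most $2a$ to each query. Hence
\[
 \max_f|(p_X-\overline\lambda)f|\le I(2a+3\eta)+2a .
\]
On the exceptional event, the IPM error is at most $4aN$, which adds at most $4a$ to the expectation. Each of $I$, $b$, and $\log(20kN^2I)$ is at most $C\log(2k|\Omega|N)$. Thus $I\eta\le Ca\log^3(2k|\Omega|N)$, and letting $a\downarrow\cE^{(\infty)}_\cF(N)$ proves the upper bound in \eqref{eq:main-many}. \qed

\section{ReLU IPMs}\label{app:relu}

Let $\Omega=[-1,1]^d$ with $d\ge3$. For $v\in\R^{d+1}$, write $a_v(x)\coloneqq(v^\top(1,x))_+$.

\subsection{Minimax lower bounds}

\paragraph{Step 1: Comparison on the cube.}
Suppose that an estimator has expected error at most $a$ on every database. Restrict the databases to a finite grid, and let $\pi$ round each point to that grid within $\ell_\infty$ distance $\gamma$. Every function in $\cF_\NN$ is $1$-Lipschitz for this distance. Apply Lemma~\ref{lem:necessity} to the rounded measures and compose the resulting map with $\pi$. After a translation, we obtain for each $q\in\cP(\Omega)$ a map $\phi$ with $\|\phi(x)\|\le1$ and
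\begin{equation}\label{eq:cube}
 d_\NN(p,q)\le2\gamma+Ca\bigl(1+N\|(p-q)\phi\|\bigr)\qquad\text{for all }p\in\cP(\Omega).
\end{equation}
For a one-round estimator, one map works for all $q$.

\paragraph{Step 2: A hidden slab.}
Choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta^{(d-2)}(0)\ne0$, scaled so that $\vartheta\coloneqq\zeta^{(d)}$ is bounded by one. Then
\[
 \int\vartheta=0,\qquad\int t_+\vartheta(t)\,dt=\zeta^{(d-2)}(0),\qquad
 |\widehat\vartheta(s)|^2\le C_d\min\{1,|s|^{2d}\}\le C_d|s|^{d-1}.
\]
Fix a nonzero smooth $\varphi:\R^{d-1}\to[0,1]$ supported in the ball of radius $1/4$. For $0<h\le1/4$ and $x=(x_1,x')$, define
\[
 \Delta_0(x)\coloneqq\vartheta(x_1/h)\varphi(x'),\qquad
 \Delta(x)\coloneqq\Delta_0(O(x-z)).
\]
Here $O$ is a uniformly random orthogonal matrix, and $z$ is independent and uniform in the ball of radius $1/2$. The function $\Delta$ is supported in $\Omega$, is bounded by one, and has integral zero. The neuron $f(x)=(e_1^\top O(x-z))_+/(\sqrt d+1)$ belongs to $\cF_\NN$, and
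\begin{equation}\label{eq:visible}
 \Bigl|\int f\Delta\,dx\Bigr|=c_dh^2 .
\end{equation}

We claim that every fixed $\phi$ with $\|\phi(x)\|\le1$ satisfies
\begin{equation}\label{eq:hidden}
 \E_{O,z}\Bigl\|\int\phi\,\Delta\,dx\Bigr\|^2\le C_dh^{d+1}.
\end{equation}
We have $\widehat\Delta_0(\omega)=h\,\widehat\vartheta(h\omega_1)\widehat\varphi(\omega')$. For $\theta$ uniform on $\mathbb S^{d-1}$, the bound $\Prob(\|\theta'\|\le s)\le C_ds^{d-1}$ and the rapid decay of $\widehat\varphi$ give $\E|\widehat\varphi(R\theta')|^2\le C_dR^{-(d-1)}$ for all $R>0$. Thus, for $\|\omega\|=R$,
\[
 \E_O|\widehat\Delta_0(O\omega)|^2\le C_dh^2(hR)^{d-1}R^{-(d-1)}=C_dh^{d+1}.
\]
Extend $\phi$ by zero outside $\Omega$, and enlarge the integral over $z$ to all of $\R^d$. By Plancherel's theorem, the left side of \eqref{eq:hidden} is at most
\[
 C_d\int\|\widehat\phi(\omega)\|^2\,\E_O|\widehat\Delta_0(O\omega)|^2\,d\omega
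 \le C_dh^{d+1}\int_\Omega\|\phi\|^2\,dx .
\]
This proves the claim.

\paragraph{Step 3: The two choices of measures.}
For any number of rounds, let $q$ be uniform on $\Omega$ and let $p$ have density $2^{-d}(1+\Delta)$. The map $\phi$ in \eqref{eq:cube} does not depend on $(O,z)$. Average over $(O,z)$, use \eqref{eq:visible} and \eqref{eq:hidden}, and let $\gamma\to0$. This gives
\[
 c_dh^2\le a\bigl(1+Nh^{(d+1)/2}\bigr).
\]
Taking $h=N^{-2/(d+1)}/4$ proves the lower bound in \eqref{eq:relu-many}.

For one round, the anchor may also depend on $(O,z)$. The positive and negative parts of $\Delta$ have the same mass, a constant multiple of $h$. Let $p$ and $q$ be their normalizations. The same argument gives
\[
 c_dh\le a\bigl(1+Nh^{(d-1)/2}\bigr).
\]
Taking $h=N^{-2/(d-1)}/4$ proves the lower bound in \eqref{eq:relu-one}.

\subsection{One-round estimator}

By convexity and homogeneity, $d_\NN(p,q)\le\sup_{\|v\|_\infty=1}|(p-q)a_v|$. It therefore suffices to estimate $p_Xa_v$ uniformly over $\|v\|_\infty=1$ and fit a probability measure to these estimates. First round the records to a finite public grid $G$ of mesh $1/N$. This costs $C_d/N$, which is within both claimed bounds, so we assume $X\in G^n$.

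The following bound is proved in \cite[Appendix~G.1]{dhz}, using \cite{matousek,mnt}.

\begin{lemma}[Factorization of neurons \cite{dhz}]\label{lem:factorization}
Let $d\ge3$, let $G\subset[-1,1]^d$ be finite, and let $V\subset\mathbb S^d$ have $m$ elements. There are Euclidean vectors $T_v$ and $c(x)$ such that, for $v\in V$ and $x\in G$,
\[
 a_v(x)=\langle T_v,c(x)\rangle,\qquad\|c(x)\|\le1,\qquad
 \|T_v\|\le C_d\log(em)\,m^{\frac{d-3}{2d}}.
\]
\end{lemma}

Releasing the moments $c/3$ uses less than half of the budget \eqref{eq:budget}. By homogeneity and the Gaussian maximal inequality, this estimates the averages of any $m$ neurons with parameters of norm $O_d(1)$, with expected maximum error at most
\begin{equation}\label{eq:neurons}
 C_d\log^{3/2}(em)\,m^{\frac{d-3}{2d}}/N .
\end{equation}
Apply this to an $h$-net of $\{\|v\|_\infty=1\}$ with $m\le C_dh^{-d}$ points. Passing to the nearest net point adds error $C_dh$. The choice $h=N^{-2/(d-1)}$ proves the upper bound in \eqref{eq:relu-one}.

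\subsection{Two-round estimator}

Put $h\coloneqq1/\lceil N^{2/(d+1)}\rceil$ and $\Gamma\coloneqq h\mathbb Z^d\cap[-1,1]^d$. Let $\bar x$ be a nearest point of $\Gamma$ to $x$, and let $\bar p$ be the law of $\bar x$ under $p_X$. The first round uses the moment map $e_{\bar x}/2\in\R^\Gamma$. It takes half of the budget and yields the noisy histogram $\widetilde p=\bar p+2\xi_1/N$.

We process each of the $2(d+1)$ faces of $\{\|v\|_\infty=1\}$ separately, using this one histogram. Parametrize a face as $v(y)$ by its free coordinates $y\in[-1,1]^d$, and extend $v$ affinely to $\R^d$. Then
\[
 t_x(y)\coloneqq v(y)^\top(1,x)=t_x(0)+\langle w_x,y\rangle,
\]
where $w_x$ is $(1,x)$ with one coordinate deleted. In particular, $\|w_x\|_\infty\le1$.

\paragraph{Step 1: Directional masses of slabs.}
For $y\in\Gamma$, $u\in\R^d$, and a signed measure $\mu$ on $\Gamma$, define
\[
 S_y\coloneqq\{g\in\Gamma:|t_g(y)|\le3dh\},\qquad
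 F_{y,u}(\mu)\coloneqq\sum_{g\in S_y}\mu(g)\,|\langle w_g,u\rangle| .
\]
We have $|S_y|\le C_dh^{1-d}$. Indeed, if some slope of the affine function $g\mapsto t_g(y)$ is at least $1/(2d)$ in absolute value, each grid line in that direction meets $S_y$ in $O_d(1)$ points. Otherwise the constant term is $\pm1$ and $|t_g(y)|>1/2$. Then $S_y$ is empty unless $h>1/(6d)$, in which case the bound is trivial.

For $\|u\|_1\le1$, the Gaussian variable $F_{y,u}(\widetilde p-\bar p)$ thus has standard deviation at most $C_dh^{(1-d)/2}/N\le C_dh$. Put
\[
 \eta\coloneqq\max_{y\in\Gamma}\ \sup_{\|u\|_1\le1}|F_{y,u}(\widetilde p-\bar p)|.
\]
Restricting $u$ to an $h^d$-net in $\ell_1$ changes this by at most $h^d\|\widetilde p-\bar p\|_1$, whose expectation is at most $C_d/N$. The Gaussian maximal inequality gives
\begin{equation}\label{eq:first-round}
 \E\eta\le C_dh\sqrt{\log(eN)}.
\end{equation}
Choose $\widehat p\in\cP(\Gamma)$ closest to $\widetilde p$ in the seminorm defining $\eta$. Since $\bar p$ is a candidate,
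\begin{equation}\label{eq:fitted}
 F_{y,u}(\bar p)\le F_{y,u}(\widehat p)+2\eta\|u\|_1\qquad(y\in\Gamma,\ u\in\R^d).
\end{equation}

\paragraph{Step 2: Adapted grids.}
For $y\in\Gamma$, define the norm
\[
 \|u\|_y\coloneqq F_{y,u}(\widehat p)+h\|u\|_1 .
\]
Its dual unit ball is the zonotope
\[
 \mathcal Z_y\coloneqq\sum_{g\in S_y}\widehat p(g)[-w_g,w_g]+h[-1,1]^d .
\]
By Auerbach's lemma, there is a basis $b_1,\ldots,b_d$ with $\|b_i\|_y=1$ whose dual basis lies in $\mathcal Z_y$. Hence
\[
 \|b_i\|_1\le1/h,\qquad|\det(b_1,\ldots,b_d)|^{-1}\le C_d\vol(\mathcal Z_y).
\]
Tile $\R^d$ by translates of the parallelepiped with edges $h^2b_1,\ldots,h^2b_d$, and keep the tiles that meet $y+[-h,h]^d$. Each tile has $\ell_1$ diameter at most $dh$, so all kept tiles lie within $\ell_1$ distance $2dh$ of $y$. Comparing volumes, their number is at most $C_dh^{-d}\vol(\mathcal Z_y)$. The second round measures the neurons at the vertices of all kept tiles, over all $y$ and all faces.

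\paragraph{Step 3: The number of neurons.}
We claim that, for every outcome of the first round,
\begin{equation}\label{eq:volumes}
 \sum_{y\in\Gamma}\vol(\mathcal Z_y)\le C_d .
\end{equation}
Give the affine function $t_g$ weight $\widehat p(g)$. Give each function $y\mapsto y_i-jh$, for $1\le i\le d$ and integers $|j|\le1/h$, weight $h$. The total weight is at most $1+3d$. Denote the functions in this list by $\tau_\alpha$, their gradients by $w_\alpha$, and their weights by $m_\alpha$. Then $\mathcal Z_y$ is contained in the sum of the segments $m_\alpha[-w_\alpha,w_\alpha]$ with $|\tau_\alpha(y)|\le3dh$. The volume formula for zonotopes gives
\[
 \vol(\mathcal Z_y)\le2^d\sum_{\alpha_1<\cdots<\alpha_d}
 |\det(w_{\alpha_1},\ldots,w_{\alpha_d})|\prod_{i=1}^dm_{\alpha_i}\mathbf1\{|\tau_{\alpha_i}(y)|\le3dh\}.
\]
Fix a tuple with nonzero determinant. The cubes of side $h$ centered at the contributing points $y\in\Gamma$ have disjoint interiors and lie in $\{\max_i|\tau_{\alpha_i}|\le4dh\}$. That set has volume $(8dh)^d/|\det|$, so at most $(8d)^d/|\det|$ points contribute. The determinants cancel on summing over $y$, and the products of weights sum to at most $(1+3d)^d$. This proves \eqref{eq:volumes}.

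The second round therefore measures at most $C_dh^{-d}$ neurons. By \eqref{eq:neurons}, its expected maximum error is at most
\begin{equation}\label{eq:second-round}
 C_d\log^{3/2}(eN)\,h^{-(d-3)/2}/N\le C_dh^2\log^{3/2}(eN).
\end{equation}

\paragraph{Step 4: Interpolation.}
Every $y'\in[-1,1]^d$ lies in a tile kept for some $y\in\Gamma$. Write $y'=\sum_j\lambda_jy^{(j)}$ as a convex combination of its vertices. Estimate $p_Xa_{v(y')}$ by the same combination of the second-round estimates. The noise is bounded by \eqref{eq:second-round}, and it remains to bound the bias.

If $t_x$ does not vanish on the tile, interpolation is exact at the record $x$. Otherwise $|t_x(y)|\le2dh$, which implies $\bar x\in S_y$. In that case,
\[
 \Bigl|\sum_j\lambda_jt_x(y^{(j)})_+-t_x(y')_+\Bigr|
 \le h^2\sum_{i=1}^d|\langle w_x,b_i\rangle|
 \le h^2\sum_{i=1}^d\bigl(|\langle w_{\bar x},b_i\rangle|+h\|b_i\|_1\bigr).
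\]
Average over the records and apply \eqref{eq:fitted}. Uniformly in $y'$, the bias is at most
\[
 h^2\sum_{i=1}^d\bigl(F_{y,b_i}(\bar p)+h\|b_i\|_1\bigr)
 \le h^2\sum_{i=1}^d\bigl(\|b_i\|_y+2\eta\|b_i\|_1\bigr)\le dh^2+2dh\eta .
\]
Combining this with \eqref{eq:first-round} and \eqref{eq:second-round}, and summing over the faces, bounds the expected uniform error by $C_dh^2\log^{3/2}(eN)$. Since $h^2\le N^{-4/(d+1)}$, this proves the upper bound in \eqref{eq:relu-many}. \qed

\end{document}
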